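# Optimized Base-Stock Policies with IID Demand: Lost Sales Never Cost More Than Backorders at Equal Penalties

Claude

*Autonomous unpublished manuscript*

Li, Liang, Fu and Teo (2023) find that backorders cost more than lost sales in a robust base-stock game where Nature may choose only two-point demand distributions. We examine how far this ranking extends. Assume a constant lead time $l\ge1$, independent and identically distributed (iid) demand with a finite mean, linear costs, and a lost-sales penalty equal to the backorder cost per period. We prove that, for *every* demand distribution, the time-average cost of the best base-stock policy under lost sales is a lower bound on the optimal cost under backorders. The proof gives an explicit level: lower the backorder level by $l$ times its expected backlog, stopping at zero. The best earlier bound of this kind that we know for base-stock policies adds $l$ times the holding cost to the backorder penalty.

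We also find every distribution for which the two costs tie. Unless the best base-stock policy never stocks out, a tie occurs only when $l=1$ and demand follows the two-point lost-sales distribution of Li et al. In the mean-variance game without the two-point restriction, lost sales are strictly cheaper. Finally, independence cannot be weakened to zero correlation: for stationary uncorrelated demand, the entire earlier addition to the penalty is needed.

Key words: Inventory management, lost sales, backorders, base-stock policy, robust optimization

## 1. Introduction

Suppose that a lost sale costs as much as one period of backlog. It is tempting to conclude that lost sales are cheaper, because a lost unit is charged once and a backlogged unit may be charged repeatedly. Under base-stock control, two effects work against this conclusion. First, a lost sale leaves stock in the system that a waiting customer would have removed. At a given base-stock level, the lost-sales firm therefore holds more inventory. Second, a base-stock policy is optimal under backorders but can perform poorly under lost sales (Zipkin 2008).

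Li et al. (2023) compare the two regimes through a zero-sum game. The firm picks a base-stock level, and Nature picks an iid demand distribution with a given mean and variance. Their Corollary 1 says that the backorder game has the larger value. That comparison concerns worst cases, limits Nature to two-point distributions, and requires a sufficiently high penalty.

We show that none of these restrictions is needed for the weak inequality. We then show where the ranking stops: when it becomes an equality, and which further strengthenings are false.

### 1.1 Literature Review

Let $h$ be the holding cost and $b$ the penalty. Janakiraman et al. (2007) proved that the *optimal* lost-sales policy costs no more than the optimal backorder policy with the same $b$ and $h$. Their proof does not supply a tractable policy. van Jaarsveld and Arts (2021) supplied one, the projected inventory level policy. It uses the demand distribution and the whole pipeline vector in every period.

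For *base-stock* policies, the closest result is that of Huh et al. (2009). They placed the lost-sales cost between the backorder costs with penalties $b/(l+1)$ and $b+lh$. They also bounded the best lost-sales level by the optimal backorder level for the penalty $b+lh$. Comparisons with backorder systems are used in the asymptotic analysis of Bijvank et al. (2014) and, recently, in Ling et al. (2026). Janakiraman and Roundy (2004) established convexity of the lost-sales cost in the base-stock level. Hu (2026) studied a different benchmark, obtaining a tight $\sqrt2$ guarantee against the optimal lost-sales policy under continuous review and Poisson demand.

The robust formulation goes back to Scarf (1958). Li et al. (2023) extended it to positive lead times and conjectured that two-point distributions remain worst under lost sales. Our proofs neither use nor settle that conjecture.

### 1.2 Our Contributions

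All results concern time-average cost, linear costs, and a constant lead time $l\ge1$.

- **A comparison for every iid distribution.** We replace the penalty $b+lh$ of Huh et al. (2009) by $b$ (Proposition 1). Thus an ordinary base-stock policy already achieves the average-cost guarantee of Janakiraman et al. (2007) and van Jaarsveld and Arts (2021). We also characterize all ties (Proposition 2).

- **The unrestricted game.** The ranking holds for minimax costs over any family of iid demand distributions with a common mean. It is strict for the full mean-variance family, for all positive $b$ and $h$ (Proposition 3).

- **Limits on further improvement.** The coefficient $l$ in our level is the only one that always controls both inventory and shortage. The backorder penalty cannot be discounted by any fixed factor. For uncorrelated demand, no penalty below $b+lh$ works (Proposition 4).

## 2. The Two Models with Constant Lead Time

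We use the timing of Li et al. (2023). Each period begins with a delivery and a new order, after which demand occurs and costs are charged. Write $n=l+1$, and let $b,h>0$. The lost-sales penalty, which they denote by $p-c$, equals $b$.

Unless stated otherwise, the demands $\theta_1,\theta_2,\ldots$ are iid and nonnegative, with distribution $F$ and mean $\mu\in(0,\infty)$. Let $L$ and $H\le\infty$ be the infimum and supremum of the support of $F$.

### 2.1 Backorders

Let $\xi=\theta_1+\cdots+\theta_n$. At base-stock level $y\ge0$, the average backlog is $G(y)=E(\xi-y)^+$ and the average inventory is $E(y-\xi)^+$. The time-average cost is

$$M_{\rm bo}(y|F)=h(y-n\mu)+(b+h)G(y).\tag{2.1}$$

Its minimum $M^*_{\rm bo}$ is attained at $\hat y=\min\{y:\Pr(\xi\le y)\ge b/(b+h)\}$. It is classical that no other policy does better.

### 2.2 Lost Sales

The firm starts with $s\ge0$ units on hand and reorders whatever it sells. Sales satisfy

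$$W_t=\min\Big(\theta_t,\ s-\sum_{i=1}^{l}W_{t-i}\Big),\qquad W_t=0\ \text{ for }t\le0.\tag{2.2}$$

The closing inventory in period $t$ is $s-\sum_{i=0}^{l}W_{t-i}$. Let

$$\Lambda(s)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T E(\theta_t-W_t)$$

be the lost-sales rate. The average inventory is then $I(s)=s-n\mu+n\Lambda(s)$, and the time-average cost is

$$M_{\rm ls}(s|F)=hI(s)+b\Lambda(s)=h(s-n\mu)+(b+nh)\Lambda(s).\tag{2.3}$$

Let $M^*_{\rm ls}=\min_{s\ge0}M_{\rm ls}(s|F)$. We omit $F$ when it is fixed, and write $M^*_{\rm ls}(b)$ and $M^*_{\rm bo}(b)$ when the penalty varies.

We work with a combinatorial description of $\Lambda$. A *block* is a set of $n$ consecutive periods, and its value is its total demand minus $s$. A *packing* is a family of disjoint blocks. Let $K_T(s)$ be the largest total value of a packing of $\{1,\ldots,T\}$.

**Lemma 1** *For any stationary nonnegative demand sequence with a finite mean, $\Lambda(s)$ exists and equals $\lim_T EK_T(s)/T$. It is convex and continuous in $s$. If two such sequences satisfy $E|\theta_t-\theta'_t|\le\epsilon$ for all $t$, their lost-sales rates differ by at most $\epsilon$ at every $s$.*

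Lemma 1 restates the dynamics as an interval scheduling problem, and we claim no novelty for it. Adding the positive values of all blocks gives $\Lambda\le G$. Using only blocks that end at multiples of $n$ gives $\Lambda\ge G/n$. These two inequalities recover the bounds of Huh et al. (2009):

$$M^*_{\rm bo}(b/n)\le M^*_{\rm ls}(b)\le M^*_{\rm bo}(b+lh).\tag{2.4}$$

This derivation does not use independence.

## 3. Backorders vs. Lost Sales

### 3.1 Known Demand Distribution

Among the optimal packings of a finite demand sequence, we *select* the one whose set $A$ of uncovered periods minimizes $\sum_{t\in A}2^t$. The next lemma allows us to exploit independence.

**Lemma 2** *Take a block of the selected packing, delete its $n$ periods from the demand sequence, and close the gap. The remaining blocks form the selected packing of the shortened sequence.*

A block can therefore be selected only if, after its periods are deleted, no selected block straddles the point of deletion. This necessary condition does not involve the demands inside the block, so it is independent of them. This leads to our main result.

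**Proposition 1** *Suppose that demand is iid with a finite mean.*

*i) For every $s\ge0$,*
$$\Lambda(s)\le G\big(s+l\Lambda(s)\big).\tag{3.1}$$

*ii) For every $y\ge0$, the level*
$$s(y)=\big(y-l\,E(\xi-y)^+\big)^+\tag{3.2}$$
*satisfies $\Lambda(s(y))\le E(\xi-y)^+$ and $I(s(y))\le E(y-\xi)^+$. Consequently,*
$$M^*_{\rm ls}\le M_{\rm ls}(s(\hat y))\le M^*_{\rm bo}.\tag{3.3}$$

*iii) Some optimal base-stock level under lost sales is at most $\hat y$.*

Part ii) is stronger than a cost comparison. Whatever average inventory and shortage a backorder base-stock policy achieves, a lost-sales base-stock policy does at least as well on both. The conversion (3.2) needs one evaluation of the loss function and no cost parameters. We do not claim that $s(\hat y)$ is the best lost-sales level. Part iii) removes the term $lh$ from the bound of Huh et al. (2009) on that level.

We next determine when (3.3) is tight.

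**Proposition 2** *Suppose that demand is iid with a finite mean. Then $M^*_{\rm ls}=M^*_{\rm bo}$ if and only if one of the following holds:*

*a) $H<\infty$, and $\alpha=\Pr(\theta_1=H)$ is positive and satisfies $\sum_{k=1}^{n}(\alpha^{-k}-1)\le b/h$.*

*b) $l=1$, and $F$ is a two-point distribution with $\Pr(\theta_1=L)=b/(b+h)$.*

In case a), the level $nH$ is optimal in both models and shortages never occur. Case b) is the only tie in which shortages matter. It is exactly the distribution that Nature plays in equation (3.5) of Li et al. (2023).

**Remark 1** *By (2.4) and (3.3), $M^*_{\rm ls}\le M^*_{\rm bo}\le nM^*_{\rm ls}$. The other distribution of Li et al., in their equation (2.5), attains the upper end. It has $\hat y=nL$, so $M^*_{\rm bo}=nb(\mu-L)=nM_{\rm ls}(nL)$. For $l=1$, their two distributions thus lie at opposite ends of the possible range.*

### 3.2 Unknown Demand Distribution

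For a family $\mathcal F$ of distributions on $[0,\infty)$, define the values of the two games by

$$Z_{\rm ls}(\mathcal F)=\inf_{s\ge0}\sup_{F\in\mathcal F}M_{\rm ls}(s|F),\qquad Z_{\rm bo}(\mathcal F)=\inf_{y\ge0}\sup_{F\in\mathcal F}M_{\rm bo}(y|F).$$

Let $\Omega$ contain all distributions on $[0,\infty)$ with mean $\mu$ and variance $\sigma^2$.

Inequality (3.3) alone does not rank the games, because the level $s(\hat y)$ depends on $F$. We obtain a single level by using the worst-case backlog $\bar G(y)=\sup_{F\in\mathcal F}E_F(\xi-y)^+$.

**Proposition 3** *Let $\mathcal F$ be nonempty, with all members having the same finite mean $\mu>0$. Let $y^*$ be a minimax backorder level and put $s^*=(y^*-l\bar G(y^*))^+$. Then*

$$Z_{\rm ls}(\mathcal F)\le\sup_{F\in\mathcal F}M_{\rm ls}(s^*|F)\le Z_{\rm bo}(\mathcal F).\tag{3.4}$$

*Moreover, $Z_{\rm ls}(\Omega)<Z_{\rm bo}(\Omega)$ for all $l\ge1$ and all $b,h,\mu,\sigma>0$.*

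The last statement is Corollary 1 of Li et al. (2023) without the two-point restriction and without their condition $b/h\ge\max\{\sigma^2/\mu^2,l\}$. Its proof does not require solving either game.

## 4. Numerical Illustration

Let $l=1$, $b=4$ and $h=1$. Demand equals 1 with probability $\alpha$ and 0 otherwise. Table 1 follows from (2.1) and the exact formulas in the proof of Proposition 2.

**Table 1** Optimized Costs under Two-Point Demand

| $\alpha$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| Lost sales, $M^*_{\rm ls}(b)$ | 0.400 | 0.800 | 0.815 | 0.886 | 1.000 |
| New bound, $M^*_{\rm bo}(b)$ | 0.800 | 0.800 | 0.850 | 1.000 | 1.000 |
| Earlier bound, $M^*_{\rm bo}(b+lh)$ | 0.860 | 0.840 | 0.940 | 1.160 | 1.000 |

At $\alpha=0.1$, the cost ratio takes its largest possible value, $n=2$. The gap closes at $\alpha=0.2$, which is case b) of Proposition 2. It then reopens, and closes again at $\alpha=0.5$, where case a) begins.

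## 5. Limits of the Comparison

One could try to improve Proposition 1 by changing the correction in (3.2), lowering the backorder penalty, or weakening independence. The following examples limit each attempt. For dependent demand, both starred costs denote minima over base-stock levels.

**Proposition 4** *Fix $l\ge1$.*

*i) For every real $k\ne l$, there are iid two-point demands and a level $y$ such that $(y-kG(y))^+$ violates the inventory bound or the shortage bound in Proposition 1 ii).*

*ii) For every $\kappa\in(0,1)$ and all sufficiently large $b/h$, some iid two-point demand has $M^*_{\rm ls}(b)>M^*_{\rm bo}(\kappa b)$. When $l=1$, this holds for all $b,h>0$.*

*iii) For all $b,h,\mu,\sigma>0$ and $0<b'<b+lh$, some stationary, uncorrelated, nonnegative demand sequence with mean $\mu$ and variance $\sigma^2$ has $M^*_{\rm ls}(b)>M^*_{\rm bo}(b')$. The sequence can be taken to be 1-dependent.*

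By (2.4) and part iii), $b+lh$ is exactly the smallest penalty that gives a valid comparison for all stationary uncorrelated demand. Independence removes the whole term $lh$. The example behind part iii) is simple: a customer occasionally buys one period early.

## 6. Conclusion

With iid demand and equal penalties, the ranking found by Li et al. (2023) holds weakly for each demand distribution and strictly in the unrestricted mean-variance game. Their two-point lost-sales distribution, at lead time one, is the only tie that involves shortages. The ranking can reverse when demands are merely uncorrelated.

One question about sharpness remains. For $l\ge2$ and a fixed ratio $b/h$, we have not determined the smallest $b'$ such that $M^*_{\rm ls}(b)\le M^*_{\rm bo}(b')$ for all iid demand. Our results show that it is at most $b$ and that its ratio to $b$ tends to one as $b/h\to\infty$.

## Appendix: Technical Proofs

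Throughout, $\xi_v=\theta_{v+1}+\cdots+\theta_{v+n}$.

### Proof of Lemma 1

Let $Y_t=\sum_{u=1}^t(\theta_u-W_u)$. For $t\ge n$, equation (2.2) gives

$$Y_t=\max\{Y_{t-1},\ Y_{t-n}+\xi_{t-n}-s\}.$$

The packing value $K_t$ satisfies the same recursion, since period $t$ is either uncovered or ends a block. For $0\le t\le l$, we have $K_t=0\le Y_t\le\theta_1+\cdots+\theta_l$. Induction yields

$$K_t\le Y_t\le K_t+\theta_1+\cdots+\theta_l\quad\text{for all }t.$$

Packings of adjacent intervals can be joined. By stationarity, $EK_T$ is therefore superadditive. Since $EK_T\le T\mu$, the ratio $EK_T/T$ converges, and $EY_T/T$ has the same limit.

As a function of $s$, $K_T$ is a maximum of affine functions with slopes in $[-T/n,0]$. This gives convexity and continuity of $\Lambda$. Changing the demands changes $K_T$ by at most $\sum_{t\le T}|\theta_t-\theta'_t|$, which gives the last claim. Q.E.D.

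### Proof of Lemma 2

Call a set $A$ of periods *admissible* if every maximal run of consecutive periods outside $A$ has length divisible by $n$. Packings correspond one-to-one to admissible sets of uncovered periods. A packing has value $\sum_{t\notin A}(\theta_t-s/n)$, so it is optimal exactly when $A$ minimizes the *weight* $\sum_{t\in A}(\theta_t-s/n)$. Between two sets of equal weight, the selection rule rejects the one containing the largest element of their symmetric difference.

Let the long sequence have $T+n$ periods, and suppose that its selected packing contains $\{v+1,\ldots,v+n\}$. Define $f(t)=t$ for $t\le v$ and $f(t)=t+n$ for $t>v$.

If $A'$ is admissible for the shortened sequence, then $f(A')$ is admissible for the long sequence. Indeed, inserting $n$ covered periods either lengthens one run by $n$ or creates a run of length $n$. This holds even if the insertion point lies inside a block. The map $f$ preserves weights, and it preserves the tie-breaking order because it is increasing.

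Let $A$ be the uncovered set of the packing that remains after the deletion. Then $f(A)$ is the selected set of the long sequence. If some admissible $A'$ were preferred to $A$, then $f(A')$ would be preferred to $f(A)$, a contradiction. Q.E.D.

### An Intermediate Result

Propositions 1–3 rest on the following lemma.

**Lemma 3** *Suppose that demand is iid with a finite mean. Let $y\ge0$, $\lambda\ge G(y)$ and $s=(y-l\lambda)^+$. Then*

$$\Lambda(s)\le\lambda\qquad\text{and}\qquad I(s)\le y-n\mu+\lambda.\tag{A-1}$$

*If $\Lambda(s)=\lambda$, then $G(y)=\lambda$ and one of the following holds: (1) $y\le nL$; (2) $y\ge nH$; (3) $l=1$, $F$ is a two-point distribution, and $y=L+H$.*

### Proof of Lemma 3

Suppose first that $y<l\lambda$. Then $s=0$, so $I(s)=0\le E(y-\xi)^+\le y-n\mu+\lambda$. Also $\lambda\ge n\mu-y>n\mu-l\lambda$, so $\Lambda(s)=\mu<\lambda$. The lemma holds in this case.

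From now on, $y=s+l\lambda$. Since $I(s)=s-n\mu+n\Lambda(s)$, the second inequality in (A-1) follows from the first.

**Step 1: Independence.** Let $N_T$ be the number of blocks in the selected packing of $(\theta_1,\ldots,\theta_T)$. Fix $T\ge0$. For $v=0,\ldots,T$, define two events:

- $B_v$: the selected packing of $(\theta_1,\ldots,\theta_{T+n})$ contains the block $\{v+1,\ldots,v+n\}$.
- $\Gamma_v$: in the selected packing of the shortened sequence $(\theta_1,\ldots,\theta_v,\theta_{v+n+1},\ldots,\theta_{T+n})$, no block contains both positions $v$ and $v+1$.

Lemma 2 gives $B_v\subseteq\Gamma_v$. The event $\Gamma_v$ is independent of $(\theta_{v+1},\ldots,\theta_{v+n})$. Every shortened sequence has the law of $(\theta_1,\ldots,\theta_T)$, and every block contains $l$ adjacent pairs. Hence

$$\sum_{v=0}^T\Pr(\Gamma_v)=T+1-l\,EN_T.\tag{A-2}$$

This is a discrete form of the familiar count of free length for hard rods on a line (Tonks 1936).

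**Step 2: Decomposing the packing value.** On every sample path,

$$K_{T+n}=(y-s)N_{T+n}+\sum_v(\xi_v-y)^+\mathbf 1_{\Gamma_v}-\sum_v(y-\xi_v)^+\mathbf 1_{B_v}-\sum_v(\xi_v-y)^+\mathbf 1_{\Gamma_v\setminus B_v}.\tag{A-3}$$

By Step 1, the first sum has expectation $G(y)(T+1-lEN_T)\le\lambda(T+1-lEN_T)$. Dropping the last two sums would suffice for (A-1). We keep them to analyze equality.

Let $\varphi(z)=E[(\xi-y)^+\mathbf 1\{\theta_1\le z\}]$. For the selected packing of $(\theta_1,\ldots,\theta_T)$, put

$$U_T=E\sum_{\text{blocks}}(y-\text{demand of the block})^+,\qquad V_T=E\sum_{t\text{ uncovered}}\varphi(\theta_t).$$

The second sum in (A-3) has expectation $U_{T+n}$. We claim that the third has expectation at least $V_T$.

For $v<T$, let $D_v\subseteq\Gamma_v$ be the event that position $v+1$ of the shortened sequence is uncovered. The demand at that position is $\theta_{v+n+1}$. If $D_v$ and $B_v$ both occur, Lemma 2 shows that period $v+n+1$ is uncovered in the long packing. Sliding the block one period later then uncovers $v+1$ in place of $v+n+1$. If $\theta_{v+1}\le\theta_{v+n+1}$, this move does not lower the value and is preferred by the tie-breaking rule, which is impossible. Thus

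$$D_v\cap\{\theta_{v+1}\le\theta_{v+n+1}\}\subseteq\Gamma_v\setminus B_v.$$

Conditioning on the shortened sequence gives

$$E[(\xi_v-y)^+\mathbf 1_{\Gamma_v\setminus B_v}]\ge E[\mathbf 1_{D_v}\varphi(\theta_{v+n+1})].$$

Summing over $v<T$ proves the claim. Because $y-s=l\lambda$, we obtain

$$EK_{T+n}\le\lambda(T+1)+l\lambda\,(EN_{T+n}-EN_T)-U_{T+n}-V_T.\tag{A-4}$$

**Step 3: Passing to the limit.** For $t\ge n$, let $m_t$ be the largest total demand among the $n$ blocks containing $t$. Define

$$\delta=E\min\{\varphi(\theta_n),\ (y-m_n)^+/n\}\ge0.$$

Share each block's contribution to $U_T$ equally among its periods. Every period is either covered or uncovered, so each $t\in\{n,\ldots,T-l\}$ contributes at least $\delta$ to $U_T+V_T$. Therefore $U_T+V_T\ge(T-2l)\delta$.

Sum (A-4) over $T=0,n,\ldots,(J-1)n$. The terms in $EN_T$ telescope, and $N_{Jn}\le J$. Using $U_0=0$ and $U_{Jn}\ge0$, we get

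$$\sum_{j=1}^{J}EK_{jn}\le\lambda\sum_{j=0}^{J-1}(jn+1)+l\lambda J-\delta\sum_{j=0}^{J-1}(jn-2l).$$

Divide by $nJ^2/2$ and let $J\to\infty$. By Lemma 1,

$$\Lambda(s)\le\lambda-\delta.\tag{A-5}$$

This proves (A-1).

**Step 4: Equality.** Suppose that $\Lambda(s)=\lambda$. If $G(y)<\lambda$, continuity gives $\lambda'\in(0,\lambda)$ with $G(s+l\lambda')\le\lambda'$. Applying (A-1) to the pair $(s+l\lambda',\lambda')$ gives $\Lambda(s)\le\lambda'$, a contradiction. Hence $G(y)=\lambda$. In addition, (A-5) gives $\delta=0$.

We claim that the open interval $(y-lH,\ y-lL)$ has probability zero under $F$. Otherwise, let $z$ be a median of $F$ conditioned on this interval. Both $(y-lH,z]$ and $[z,y-lL)$ then have positive probability.

- Given $\theta_1>y-lH$, the other $l$ demands bring $\xi$ above $y$ with positive probability. So $\varphi(z)>0$.
- Given $\theta_n\in[z,y-lL)$, there is positive probability that all $2l$ neighboring demands are below $(y-\theta_n)/l$, since this threshold exceeds $L$. In that event $m_n<y$ and $\varphi(\theta_n)\ge\varphi(z)$.

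These two facts imply $\delta>0$, a contradiction. The interval therefore contains no point of the support.

Finally, suppose that neither (1) nor (2) holds, so $nL<y<nH$. Since $L<y-lL$, we must have $L\le y-lH$. In particular, $H$ is finite. Since $H>y-lH$, we must have $H\ge y-lL$. Thus

$$L+lH\le y\le H+lL.$$

As $L<H$, this forces $l=1$ and $y=L+H$. The interval is then $(L,H)$, so $F$ is a two-point distribution. Q.E.D.

### Proof of Proposition 1

i) Suppose that $G(s+l\Lambda(s))<\Lambda(s)$. Apply Lemma 3 with $\lambda=\Lambda(s)$ and $y=s+l\lambda$. Its equality statement gives $G(y)=\lambda$, a contradiction.

ii) Apply Lemma 3 with $\lambda=G(y)$, noting that $y-n\mu+G(y)=E(y-\xi)^+$. Taking $y=\hat y$ gives (3.3).

iii) Fix $s>\hat y$ and let $q=h/(b+h)$, so that $\Pr(\xi\ge s)\le q$. A selected block has nonnegative value, so $B_v\subseteq\Gamma_v\cap\{\xi_v\ge s\}$. Independence and (A-2) give

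$$EN_{T+n}\le q\,(T+1-lEN_T).$$

With $\nu=\liminf_T EN_T/T$, it follows that $\nu\le q(1-l\nu)$, or $\nu\le h/(b+nh)$.

For $s'>s$, reusing the packing selected at $s$ gives $K_T(s')\ge K_T(s)-(s'-s)N_T$. Hence $\Lambda(s')\ge\Lambda(s)-(s'-s)\nu$, and (2.3) yields $M_{\rm ls}(s')\ge M_{\rm ls}(s)$. By continuity, $M_{\rm ls}$ is nondecreasing on $[\hat y,\infty)$. Q.E.D.

### Proof of Proposition 2

If $L=H$, both costs are zero and a) holds. Assume $L<H$. We begin with three calculations.

**The level $nL$.** When $n$ divides $T$, $K_T(nL)=\sum_{t\le T}(\theta_t-L)$. So $\Lambda(nL)=\mu-L$, and

$$M_{\rm ls}(nL)=b(\mu-L)<nb(\mu-L)=M_{\rm bo}(nL).\tag{A-6}$$

**The level $nH$, for $H<\infty$.** For $s\ge nH$, both costs equal $h(s-n\mu)$. We show that $nH$ minimizes $M_{\rm ls}$ exactly when a) holds.

Mark periods independently with probability $a$. Choosing blocks greedily from the left gives the largest number of disjoint, fully marked blocks. The mean wait for $n$ consecutive marks is $\sum_{k=1}^na^{-k}$. By the renewal theorem, these blocks occur at rate $r(a)=1/\sum_{k=1}^na^{-k}$, with $r(0)=0$.

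At $s=nH-\eta$, no block has value above $\eta$. A block whose demands all equal $H$ has value $\eta$. A block of positive value has all demands above $H-\eta$. Hence, with $\alpha=\Pr(\theta_1=H)$,

$$\eta\,r(\alpha)\le\Lambda(nH-\eta)\le\eta\,r\big(\Pr(\theta_1>H-\eta)\big).$$

The left derivative of $M_{\rm ls}$ at $nH$ is therefore $h-(b+nh)r(\alpha)$. By convexity, $nH$ is a minimizer if and only if this derivative is nonpositive. That is condition a).

**Two-point demand with $l=1$.** Let $\Delta=H-L$ and $0\le x\le\Delta$. Subtracting $L$ from every demand and $2L$ from the level changes neither block values nor costs, so we may compute with $L=0$. At level $x$, a high demand clears the shelf after $1/\alpha$ periods on average. One empty period follows. The sales rate is thus $x\alpha/(1+\alpha)$, and

$$M_{\rm ls}(2L+x)=b\alpha\Delta+x\,\frac{h-(b+h)\alpha}{1+\alpha}.$$

This agrees with equation (3.4) of Li et al. (2023). Direct substitution gives

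$$M_{\rm bo}(L+H)=\Delta\big[h(1-\alpha)^2+b\alpha^2\big]=M_{\rm ls}\big(2L+(1-\alpha^2)\Delta\big).\tag{A-7}$$

The level on the right is interior to an interval on which the convex function $M_{\rm ls}$ is affine. It is a minimizer if and only if the slope is zero, that is, $\alpha=h/(b+h)$. That is condition b).

**Sufficiency.** Under a), $M^*_{\rm ls}=M_{\rm bo}(nH)\ge M^*_{\rm bo}$. Under b), $M^*_{\rm ls}=M_{\rm bo}(L+H)\ge M^*_{\rm bo}$. Inequality (3.3) gives equality in both cases.

**Necessity.** Suppose that $M^*_{\rm ls}=M^*_{\rm bo}$. Proposition 1 ii) then forces $\Lambda(s(\hat y))=G(\hat y)$. Since $nL\le\hat y\le nH$, Lemma 3 leaves three possibilities.

- If $\hat y=nL$, then (A-6) contradicts equality.
- If $\hat y=nH$, then $nH$ minimizes $M_{\rm ls}$, so a) holds.
- If $l=1$, $F$ is a two-point distribution and $\hat y=L+H$, then the level on the right of (A-7) minimizes $M_{\rm ls}$, so b) holds. Q.E.D.

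### Proof of Proposition 3

The worst-case backorder cost is $h(y-n\mu)+(b+h)\bar G(y)$. It is continuous and tends to infinity with $y$, so $y^*$ exists. Write $y=y^*$ and $\lambda=\bar G(y)$. For every $F\in\mathcal F$, Lemma 3 gives

$$M_{\rm ls}(s^*|F)\le h(y-n\mu+\lambda)+b\lambda=Z_{\rm bo}(\mathcal F).$$

This proves (3.4).

Now let $\mathcal F=\Omega$. Let $\bar\Omega$ contain the distributions on $[0,\infty)$ with mean $\mu$ and variance at most $\sigma^2$. Enlarging $\Omega$ to $\bar\Omega$ does not change $\bar G$. To see this, take $F\in\bar\Omega$ and multiply each demand by an independent copy of $\chi/\pi$, where $\chi$ is Bernoulli with mean $\pi=E\theta_1^2/(\mu^2+\sigma^2)$. The new distribution lies in $\Omega$, and by Jensen's inequality its loss function is no smaller.

The second-moment bound makes $\bar\Omega$ compact in the Wasserstein-1 distance. By Lemma 1, $M_{\rm ls}(s^*|F)$ is continuous in that distance.

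Suppose that $Z_{\rm ls}(\Omega)=Z_{\rm bo}(\Omega)$. Then some $F\in\bar\Omega$ has $M_{\rm ls}(s^*|F)=Z_{\rm bo}(\Omega)$. For this $F$, both inequalities in (A-1) are equalities. Lemma 3 shows that $F$ attains $\bar G(y)$ and that one of three cases holds. We rule out each, using the fact that $\Omega$ contains a gamma distribution.

*Case 1: $y\le nL$.* Here $\bar G(y)=n\mu-y$. The gamma distribution has $G(y)>n\mu-y$ whenever $y>0$, so $y=0$. Then $Z_{\rm bo}(\Omega)=nb\mu$. But the lost-sales level $0$ costs $b\mu$ under every distribution in $\Omega$, a contradiction.

*Case 2: $y\ge nH$.* Here $\bar G(y)=0$, whereas the gamma distribution has $G(y)>0$.

*Case 3: $l=1$, $F$ is a two-point distribution, and $y=L+H$.* Let $\alpha=\Pr(\theta_1=H)$. Split the atom at $H$ equally between $H-\eta$ and $H+\eta$, where $0<\eta<(H-L)/2$. This preserves the mean, raises $G(y)$ by $\alpha(1-\alpha)\eta$, and raises the variance by $\alpha\eta^2$.

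Next, contract the distribution toward $\mu$ by the factor $(1+\alpha\eta^2/\sigma^2)^{-1/2}$. The result lies in $\bar\Omega$, and the contraction changes $G(y)$ by $O(\eta^2)$. For small $\eta$, its loss function at $y$ exceeds $\bar G(y)$, a contradiction. Q.E.D.

### Proof of Proposition 4

i) Let demand equal 0 with probability $\epsilon$ and 1 otherwise, and take $y=l$. Then $G(y)=(1-\epsilon)^n$ and $E(y-\xi)^+=O(\epsilon^2)$. Put $s=(y-kG(y))^+$.

If $k>l$, then $s=0$ for small $\epsilon$. Hence $\Lambda(s)=1-\epsilon>G(y)$.

If $k<l$, then $s\to l-k>0$ as $\epsilon\to0$. The sales rate is at most $s/n$, so the stock available before demand averages at least $s-ls/n=s/n$. With probability $\epsilon$, independently of that stock, none of it is sold. Hence $I(s)\ge\epsilon s/n$, which exceeds $E(y-\xi)^+$ for small $\epsilon$.

ii) For $l=1$, take a distribution satisfying Proposition 2 b). By (A-7),

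$$M^*_{\rm bo}(\kappa b)\le\Delta\big[h(1-\alpha)^2+\kappa b\alpha^2\big]<M^*_{\rm ls}(b).$$

For general $l$, let demand equal 1 with probability $\alpha$ and 0 otherwise, where $\sum_{k=1}^n(\alpha^{-k}-1)=b/h$. Condition a) holds, so $M^*_{\rm ls}(b)=hn(1-\alpha)$. With penalty $\kappa b$, the backorder level $n-1$ costs

$$hn(1-\alpha)-h+(\kappa b+h)\alpha^n.$$

This is less than $M^*_{\rm ls}(b)$ when $\kappa b/h<\alpha^{-n}-1$. As $b/h\to\infty$, we have $\alpha\to0$ and $(\alpha^{-n}-1)/(b/h)\to1$. The inequality therefore holds for all sufficiently large $b/h$.

iii) Let $\chi_t$ be iid Bernoulli variables with mean $\epsilon$, and first consider the demands

$$\theta_t^0=1+\chi_t-\chi_{t-1}.$$

The block $\{v+1,\ldots,v+n\}$ has demand $n+\chi_{v+n}-\chi_v$. Using the backorder level $n$ gives

$$M^*_{\rm bo}(b')\le(b'+h)\,\epsilon(1-\epsilon).\tag{A-8}$$

To bound the lost-sales cost from below, we construct two packings. Let $u<u'$ be successive periods with $\chi=1$. Fill $\{u+2,\ldots,u'\}$ from the right with $\lfloor(u'-u-1)/n\rfloor$ adjacent blocks. The rightmost block, if there is one, has demand $n+1$. All the others have demand $n$.

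The rightmost blocks occur at rate $a=\epsilon(1-\epsilon)^n$. All blocks together occur at a rate $a'\ge1/n-\epsilon$, because $\lfloor(g-1)/n\rfloor\ge g/n-1$ for every positive integer $g$. Using either the rightmost blocks alone or all the blocks, Lemma 1 gives

$$\Lambda(n+x)\ge\max\{a-xa,\ a-xa'\}\qquad(x\ge-n).$$

For small $\epsilon$, we have $a\le h/(b+nh)\le a'$. A convex combination of the two bounds then gives $\Lambda(n+x)\ge a-xh/(b+nh)$. By (2.3),

$$M^*_{\rm ls}(b)\ge(b+nh)\,\epsilon(1-\epsilon)^n.\tag{A-9}$$

Since $b'+h<b+nh$, the bound (A-9) exceeds (A-8) by at least a positive multiple of $\epsilon$ when $\epsilon$ is small.

It remains to remove the correlation and match the moments. Set

$$\theta_t=\theta^0_t+\zeta_t+\zeta_{t-1}+\zeta'_t,$$

where $(\zeta_t)$ and $(\zeta'_t)$ are iid gamma sequences with mean $\epsilon^2$, independent of each other and of $(\chi_t)$. Choose

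$$\operatorname{Var}\zeta_t=\epsilon(1-\epsilon),\qquad \operatorname{Var}\zeta'_t=(\sigma/\mu)^2(1+3\epsilon^2)^2-4\epsilon(1-\epsilon).$$

The second variance is positive for small $\epsilon$. The sequence $(\theta_t)$ is stationary, nonnegative and 1-dependent. Its lag-one covariance is $\operatorname{Var}\zeta_t-\operatorname{Var}\chi_t=0$, and its coefficient of variation is $\sigma/\mu$.

We have $E|\theta_t-\theta^0_t|=3\epsilon^2$. By (2.1), (2.3) and Lemma 1, both cost functions change by $O(\epsilon^2)$, uniformly in the base-stock level. The strict inequality therefore survives for small $\epsilon$. Finally, multiplying all demands by $\mu/(1+3\epsilon^2)$ gives mean $\mu$ and variance $\sigma^2$, and multiplies both optimized costs by the same factor. Q.E.D.
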